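# A Stochastic Hale–Silkowski Criterion for Markov-Jumping Hyperbolic PDEs with Generic Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much boundary reflection a linear hyperbolic system can tolerate when its parameters follow a finite irreducible Markov chain. For $n+m$ coupled equations with generic space-dependent speeds, we compute the essential (high-frequency) mean-square growth rate exactly, for jumps of any size and for any transition rates. The answer is a finite matrix test that combines the Hale–Silkowski maximum over phases with an average over phases. No input of finite bandwidth can improve on this rate. If the speeds, the in-domain couplings and the unactuated reflection stay close to nominal values, a filtered backstepping law stabilizes the system whenever the test is passed. For speeds that are constant in space and jump non-proportionally, and nonzero reflection coefficients, we obtain the rate in the fast-switching limit. In a $4\times4$ example, arbitrarily small jumps make finite-bandwidth stabilization possible although it is impossible in every mode.

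## I. Introduction

Traffic, canals and pipelines are modeled by hyperbolic partial differential equations (PDEs) actuated at a boundary [1]. Backstepping compensates arbitrary in-domain couplings in such systems [2], [3]. It also cancels the reflection at the actuated end, which requires an actuator of infinite bandwidth. What can be achieved without exact cancellation is governed by the Hale–Silkowski criterion [4, Ch. 9], [5], [6]. Suppose that $n$ waves return through a single counter-propagating wave, with loop gains $g_1,\dots,g_n$ and rationally independent travel times. The criterion is then $\sum_k|g_k|<1$. Filtered implementations of backstepping are studied in [7], [8].

For Markov-jumping parameters, the available conditions are sufficient ones. Wang et al. [9] and Zhang and Prieur [10] derived matrix inequalities. Auriol et al. [11] applied a nominal backstepping law to a $2\times2$ system. Zhang, Auriol and Yu [12] considered a $4\times4$ system with three co-propagating waves, under a hypothesis of closeness to the nominal parameters. Later work added learned kernels [13] and input delay [14]. Chitour et al. [15] extended the Hale–Silkowski criterion to arbitrarily switching matrices, with fixed delays. To our knowledge, no exact criterion has been published for several interfering waves with random speeds, which is the situation introduced in [12].

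This paper gives such a criterion for generic space-dependent speeds. A jump shifts the frequency of each wave by a factor that depends on its position. After averaging over the time of the jump, high-frequency waves located at different points no longer interfere. Amplitudes therefore add between jumps, while energies add across jumps. This leads to three results.

1. An exact finite-dimensional test gives the essential mean-square growth rate.
2. For non-proportional constant speeds and fast switching, the threshold $\sum_k|g_k|<1$ becomes $\sum_kg_k^2<1$.
3. For small jumps, a filtered backstepping law reaches these thresholds without observing the mode.

Random speeds can thus enlarge the class of plants that can be stabilized with finite bandwidth.

The passage from amplitudes to energies is familiar from radiative transfer [16] and quantum graphs [17]. We also use coupled Lyapunov equations [18], Datko's argument [19], a Krein–Rutman argument, and the insensitivity of high frequencies to compact perturbations [5], [20]. The main new step is the solution of the coupled Lyapunov equations modulo compact operators.

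Section II describes the system and the assumption on the speeds. Section III gives the control law, the test and the theorems. Section IV proves them, and Section V treats an $n+1$ example.

## II. Problem Statement

Let $N=n+m$ and $\mathbf w=(\mathbf w^+,\mathbf w^-)\in\mathbb R^n\times\mathbb R^m$. For $x\in[0,1]$ and $t\ge0$, consider

$$\mathbf w_t+\Lambda_{\alpha(t)}(x)\mathbf w_x=\Sigma_{\alpha(t)}(x)\mathbf w,\tag{1}$$

$$\mathbf w^+(0,t)=Q_{\alpha(t)}\mathbf w^-(0,t),\qquad \mathbf w^-(1,t)=R_{\alpha(t)}\mathbf w^+(1,t)+U(t).\tag{2}$$

Here $\Lambda_i=\mathrm{diag}(\lambda^i_1,\dots,\lambda^i_n,-\lambda^i_{n+1},\dots,-\lambda^i_N)$. The speeds $\lambda_k^i$ are positive and $C^1$, the diagonal entries of $\Lambda_i(x)$ are distinct for each $x$, and $\Sigma_i$ is continuous.

The mode $\alpha(t)$ is a homogeneous irreducible Markov chain on $\{1,\dots,r\}$, $r\ge2$, with rates $\tau_{ij}$ and $\tau_{ii}=0$. We write $c_i=\sum_j\tau_{ij}$, and denote by $\Pi$ the generator and by $\pi$ the invariant law. The state is not reset at jumps.

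The incoming and outgoing traces $a=(\mathbf w^+(0),\mathbf w^-(1))$ and $b=(\mathbf w^+(1),\mathbf w^-(0))$ satisfy

$$a=G_\alpha b+\begin{pmatrix}0\\U\end{pmatrix},\qquad G_i=\begin{pmatrix}0&Q_i\\R_i&0\end{pmatrix}.$$

We allow feedback laws

$$U=F_\alpha z,\qquad \dot u=A_\alpha z+B_\alpha b,\qquad z=(\mathbf w,u),\tag{3}$$

where $u$ is finite-dimensional, $\mathbf w\in L^2$, and $F_i,A_i,B_i$ are bounded linear maps. A feedback term proportional to $\mathbf w^+(1,t)$, as in [12], is covered by modifying $R_i$.

More generally, a *finite-bandwidth strategy* assigns to each initial state and mode a random input with $\mathbb E\|U\|^2_{H^1(0,T)}\le C_T\|\mathbf w_0\|^2$ for every $T$. It need not be linear or causal.

We parametrize component $k$ by the distance $\xi$ from its entrance, so $\xi=x$ for $k\le n$ and $\xi=1-x$ otherwise. Put $\sigma^i_k=(\Sigma_i)_{kk}$. The *principal system* is

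$$\partial_tw_k+\lambda^\alpha_k(\xi)\partial_\xi w_k=\sigma^\alpha_k(\xi)w_k,\qquad a=G_\alpha b.\tag{4}$$

In mode $i$, the time to exit is $s^i_k(\xi)=\int_\xi^1d\xi'/\lambda_k^i$, and the travel time is $h^i_k=s^i_k(0)$. Let $\psi^{ij}_k=s^i_k\circ(s^j_k)^{-1}$. Its derivative is the ratio $\lambda^j_k/\lambda^i_k$, viewed as a function of the time to exit in mode $j$.

**Assumption 1.**

(a) For each $i$, the times $h^i_1,\dots,h^i_N$ are rationally independent.

(b) Let $\tau_{ij}>0$, and let $k\ne l$ or $\eta\ne0$. Then $(\psi^{ij}_k)'(s+\eta)\ne(\psi^{ij}_l)'(s)$ for almost every $s$ at which both sides are defined.

Part (b) holds, for example, if $(k,\xi)\mapsto\lambda^j_k(\xi)/\lambda^i_k(\xi)$ is injective.

Assumption 1 is Baire generic in the $C^1$ topology. Part (a) excludes countably many closed nowhere dense sets. For (b), fix $(i,j)$ and $\varepsilon>0$. Consider the speeds for which equality holds on a set of measure at least $\varepsilon$, for some $(k,l,\eta)$ with $k\ne l$ or $|\eta|\ge\varepsilon$. They form a closed set, by Fatou's lemma. This set has empty interior, because a small change of $\Lambda_i$ makes the functions $(\psi^{ij}_k)'$ polynomials of distinct positive degrees.

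Speeds that are constant in space violate (b). They are treated in Theorem 2.

## III. Backstepping Controller Design

### A. Nominal kernel and filtered control law

Let $\Lambda_0,\Sigma_0,Q_0$ be nominal parameters with the regularity and the distinct speeds required after (2). We use the following backstepping theorem [3]. There is $K_0\in L^2(0,1)^{m\times N}$ such that all solutions of the nominal system with $\mathbf w^-(1,t)=\int_0^1K_0\mathbf w\,dx$ vanish after a fixed finite time.

With a $C^1$ approximation $K$ of $K_0$, we take

$$U=\int_0^1K\mathbf w\,dx-\frac1M\sum_{p=1}^Mu_p,\qquad \varepsilon_p\dot u_p=y-u_p,\qquad y=\mathbf w^-(1,t)-U.\tag{5}$$

This law uses neither the mode nor the matrices $R_i$. By (2), $y=R_\alpha\mathbf w^+(1,t)$, so the closed loop has the form (3). With $u_p(0)=0$ it is a finite-bandwidth strategy, by integration by parts and Lemma 1 below.

### B. The stability test

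For $\omega\in\mathbb R$ and $\theta\in[0,2\pi]^N$, define

$$d^i_k=\exp\int_0^1\frac{2\sigma^i_k-\omega-c_i}{\lambda^i_k}\,d\xi,\qquad Z_i(\theta)=\mathrm{diag}\big(\sqrt{d^i_k}\,e^{\mathrm i\theta_k}\big),$$

$$\rho_i(\omega)=\max_\theta\rho\big(Z_i(\theta)G_i\big),$$

where $\rho$ is the spectral radius. Thus $\rho_i$ is the Hale–Silkowski radius of mode $i$, discounted by the probability of remaining in that mode. When $\rho_i(\omega)<1$, set

$$(W_i)_{kl}=\frac1{(2\pi)^N}\int\Big|\big[G_i(I-Z_i(\theta)G_i)^{-1}\big]_{kl}\Big|^2d\theta.\tag{6}$$

This is the energy gain from exit $l$ to entrance $k$ in the absence of jumps.

Write $\lambda_k=\mathrm{diag}_i(\lambda^i_k)$ and $\sigma_k=\mathrm{diag}_i(\sigma^i_k)$, and define $r\times r$ matrices by

$$\Psi_k'=\Psi_k(\Pi+2\sigma_k-\omega)\lambda_k^{-1},\quad \Psi_k(0)=I,\qquad J_k=\Psi_k(1)-\mathrm{diag}_i(d^i_k).\tag{7}$$

Expanding in the off-diagonal part of $\Pi$ shows that $J_k$ has nonnegative entries. It accounts for crossings of the domain during which at least one jump occurs. Finally, define the $Nr\times Nr$ matrix

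$$\mathcal M(\omega)_{(l,i),(k,j)}=(J_l)_{ij}(W_j)_{kl}.$$

The test is

$$\mathrm H(\omega):\qquad \max_i\rho_i(\omega)<1\quad\text{and}\quad\rho(\mathcal M(\omega))<1.$$

### C. Mean-square exponential stabilization

**Lemma 1.** *Add an $L^2$ source $f$ to (1) and an $L^2$ input $v$ to (2). For each path of the chain, (1)–(3) has a unique solution, and*

$$\sup_{t\le T}\|z(t)\|+\sup_x\|\mathbf w(x,\cdot)\|_{L^2(0,T)}\le C_T(\|z_0\|+\|f\|_{L^2}+\|v\|_{L^2}).$$

*The constant depends on $T$ and on bounds for the coefficients, but not on the path.*

*Proof.* Between jumps, the solution is constructed along characteristics. Let $E=\sum_k\int_0^1(1+L\xi)w_k^2\,d\xi+|u|^2$. For large $L$, integration by parts gives

$$\dot E+|b|^2\le C(E+\|f\|^2+|v|^2).\tag{8}$$

Gronwall's lemma bounds $z$ and $b$, and hence $a$. Integrating the equation for $w_k^2$ over $(0,\xi)\times(0,T)$ bounds the interior traces. ∎

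Let $\Phi(t)$ be the random solution operator. For an $r$-tuple $X$ of bounded self-adjoint operators, put

$$(\mathcal E_tX)_i=\mathbb E_i[\Phi(t)^*X_{\alpha(t)}\Phi(t)].$$

This is an order-preserving semigroup. It preserves compactness, by dominated convergence along weakly null sequences.

Let $\|\cdot\|_e$ denote the distance to the compact operators. Norms of tuples are maxima over $i$. For $X\ge0$, the number $\|X\|_e$ is the largest value of $\limsup\langle Xz_q,z_q\rangle$ over weakly null unit sequences, and $X\le\|X\|_eI+$ a compact operator. It follows that $\|\mathcal E_tI\|$ and $\|\mathcal E_tI\|_e$ are submultiplicative. Hence the limits

$$\omega_0=\lim_{t\to\infty}\tfrac1t\log\|\mathcal E_tI\|,\qquad \omega_e=\lim_{t\to\infty}\tfrac1t\log\|\mathcal E_tI\|_e$$

exist and equal the corresponding infima over $t>0$. Mean-square exponential stability means $\omega_0<0$. We call $\omega_e\le\omega_0$ the *essential growth rate*. By Lemma 2 below, it depends only on (4). Let $\hat\omega_e$ be its supremum when all $R_i$ are replaced by $\vartheta R_i$, $\vartheta\in[0,1]$.

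A real number $\omega$ is a *covariance eigenvalue* if some nonzero square-integrable random initial condition gives

$$\mathbb E[z(t)\otimes z(t)\,1_{\alpha(t)=j}]=e^{\omega t}\,\mathbb E[z_0\otimes z_0\,1_{\alpha(0)=j}]\quad\text{for all }j,t.$$

Here $z_0$ is independent of the chain given $\alpha(0)$. Every covariance eigenvalue is at most $\omega_0$.

**Theorem 1.** *Under Assumption 1, for every feedback (3) and every $\omega\in\mathbb R$,*

$$\omega_e<\omega\iff\mathrm H(\omega).$$

*Moreover $\hat\omega_e=\omega_e$, and if $\omega_0>\omega_e$, then $\omega_0$ is a covariance eigenvalue. Hence the closed loop is mean-square exponentially stable if and only if $\mathrm H(0)$ holds and no covariance eigenvalue is nonnegative.*

For speeds that are constant in space, put $\bar\lambda_k=\sum_i\pi_i\lambda^i_k$, $\bar\sigma_k=\sum_i\pi_i\int_0^1\sigma^i_k\,d\xi$, and

$$e_k(\omega)=e^{(2\bar\sigma_k-\omega)/\bar\lambda_k},\qquad \bar{\mathcal M}(\omega)_{lk}=e_k(\omega)\sum_i\pi_i\frac{\lambda^i_k}{\bar\lambda_k}(G_i)_{kl}^2.$$

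**Theorem 2.** *Let the speeds be constant in space, and let no entry of any $Q_i$ or $R_i$ vanish. Suppose that $\lambda^i_k/\lambda^i_l$ is not constant in $i$ whenever $k\ne l$ travel in the same direction. Multiply all transition rates by $\nu$. As $\nu\to\infty$, both $\omega_e$ and $\hat\omega_e$ converge to the unique root $\bar\omega$ of $\rho(\bar{\mathcal M}(\omega))=1$.*

If $m=1$, $\sigma^i_k=0$, and $Q,R$ do not jump, then $\bar\omega<0$ reads $\sum_k(R_kQ_k)^2<1$.

**Theorem 3.**

*(i) If a finite-bandwidth strategy gives $\mathbb E\|\mathbf w(t)\|^2\le Ce^{\omega t}\|\mathbf w_0\|^2$ for all data, then $\omega\ge\omega_e$.*

*(ii) Given the nominal parameters and $\gamma>0$, there are a $C^1$ kernel $K$ and $\epsilon^\star>0$ with the following property. Suppose that*

$$\max_i\big(\|\Lambda_i-\Lambda_0\|_{C^1}+\|\Sigma_i-\Sigma_0\|_\infty+|Q_i-Q_0|\big)\le\epsilon^\star,\tag{9}$$

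*the rates and the $R_i$ being arbitrary. Then for each $\omega>\max(-\gamma,\hat\omega_e)$ there are $M$ and $\varepsilon_1,\dots,\varepsilon_M>0$ for which (5) gives $\omega_0<\omega$.*

*In particular, under (9) and Assumption 1, mean-square exponential stabilization with finite bandwidth is possible if and only if $\mathrm H(0)$ holds. Under (9) and the hypotheses of Theorem 2, for large $\nu$ it is possible if $\bar\omega<0$ and impossible if $\bar\omega>0$.*

## IV. Lyapunov Analysis

### A. Reduction to the principal system

The next lemma is a switched version of the compactness result in [5].

**Lemma 2.** *Fix a path and $T$. Let $z^q$ solve (1)–(3) with weakly null initial data and weakly null boundary inputs $v^q$. Let $\tilde{\mathbf w}^q$ solve (4) with the same $\mathbf w_0^q$ and $v^q$. Then*

$$|u^q(T)|+\|\mathbf w^q(T)-\tilde{\mathbf w}^q(T)\|+\|b^q-\tilde b^q\|_{L^2(0,T)}\to0.$$

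*Proof.* By Lemma 1, $z^q(t)\rightharpoonup0$ for each $t$. Thus $u^q(T)\to0$ and $F_\alpha z^q\to0$ in $L^2(0,T)$.

Apply the computation leading to (8) to $\mathbf e^q=\mathbf w^q-\tilde{\mathbf w}^q$, leaving the coupling terms unestimated. It then suffices to show that $\iint\phi\,e^q_kw^q_l\to0$ for $k\ne l$ and continuous $\phi$, on each rectangle where the mode is constant.

Let $v_k\ne v_l$ be the signed speeds on this rectangle. The sequences $\partial_te^q_k+\partial_x(v_ke^q_k)$ and $\partial_tw^q_l+\partial_x(v_lw^q_l)$ are bounded in $L^2$, hence precompact in $H^{-1}$. The div–curl lemma [21] gives $(v_l-v_k)e^q_kw^q_l\to0$ in distributions. By Lemma 1, a strip of width $\varepsilon$ along the boundary of the rectangle contributes $O(\varepsilon)$, uniformly in $q$. The claim follows. ∎

By dominated convergence, $\|\mathcal E_tI\|_e$ is the same for (1)–(3) and for (4). We write $S(t)$ for the random solution operator of (4), and $S_i(t)$ for its semigroup in mode $i$.

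### B. The Lyapunov operator in mode $i$

Fix $i$ and $\omega$, put $\kappa=\omega+c_i$, and omit the index $i$ where possible. Represent a state by its *exit profile*

$$f_k(s_k(\xi))=\exp\Big(\int_\xi^1\frac{\sigma_k}{\lambda_k}\Big)w_k(\xi),$$

extended by zero outside $[0,h_k]$. The exit profile of $S_i(t)\mathbf w$ is $s\mapsto b_k(t+s)$. With $\gamma_k=\exp\int_0^1\sigma_k/\lambda_k$ and $a=0$ at negative times, we have $b_k(t)=f_k(t)+\gamma_ka_k(t-h_k)$.

For $Z=\mathrm{diag}(z_k)$, expand $G(I-ZG)^{-1}=\sum_{\mathbf n\in\mathbb N^N}C_{\mathbf n}z^{\mathbf n}$. Iterating $a=Gb$ gives

$$a(t)=\sum_{\mathbf n}C_{\mathbf n}\gamma^{\mathbf n}f(t-\mathbf n\cdot h).\tag{10}$$

By the maximum principle for the spectral radius, $\rho_i(\omega)$ is also the maximum of $\rho(ZG)$ over the polydisc $|z_k|\le\sqrt{d_k}$. It is continuous and nonincreasing in $\omega$, and tends to zero as $\omega\to\infty$.

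**Lemma 3.** *If $\rho_i(\omega)<1$, then $\sum|C_{\mathbf n}|d^{\mathbf n/2}<\infty$ and $e^{-\kappa t}\|S_i(t)\|^2$ decays exponentially. If $\rho_i(\omega)\ge1$ and Assumption 1(a) holds, then $\omega_e\ge\omega$.*

*Proof.* In the first case, $G(I-ZG)^{-1}$ is holomorphic on a larger polydisc, which gives the summability. Then (10) yields $\|e^{-\kappa t/2}a\|_{L^2(0,\infty)}\le C\|\mathbf w\|$. The same estimate for a slightly smaller $\omega$ gives the decay.

In the second case, choose $\omega'\ge\omega$ with $\rho_i(\omega')=1$. After a common rotation of the phases, $Z(\theta)Gv=v$ at $\omega'$, for some $\theta$ and $v\ne0$. Kronecker's theorem provides $t_q\to\infty$ with $e^{-\mathrm it_qh_k}\to e^{\mathrm i\theta_k}$ for all $k$.

Consider the complex transport solutions with outflow $b(t)=e^{((\omega'+c_i)/2+\mathrm it_q)t}v$. They satisfy the boundary condition up to an error that tends to zero on bounded intervals. Their initial data are weakly null and have constant norm. By Lemma 1, $\|S_i(t)^*S_i(t)\|_e\ge e^{(\omega'+c_i)t}$. We conclude from $(\mathcal E_tI)_i\ge e^{-c_it}S_i(t)^*S_i(t)$. ∎

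When $\rho_i(\omega)<1$, define

$$\mathcal L_iX=\int_0^\infty e^{-\kappa t}S_i(t)^*XS_i(t)\,dt.$$

This map is bounded and preserves order and compactness. We identify $g\in L^\infty(0,1)^N$ with the quadratic form $\sum_k\int g_kw_k^2\,d\xi$. An *interference form of mode $i$* is a quadratic form

$$\int\phi(s)f_k(s+\eta)f_l(s)\,ds,\qquad \phi\in L^\infty,\quad k\ne l\ \text{ or }\ \eta\ne0,\tag{11}$$

where $f$ is the exit profile in mode $i$. Let $\mathcal O_i$ be the norm-closed span of these forms. Then

$$\|g\|_\infty\le\|g+O\|_e\qquad(O\in\mathcal O_i).\tag{12}$$

Indeed, a finite sum of forms (11) vanishes on states supported in a sufficiently short interval of one component. Such states can be chosen weakly null and supported where $|g_k|$ is close to $\|g\|_\infty$.

**Lemma 4.** *Let $\rho_i(\omega)<1$ and let Assumption 1(a) hold. Then $\mathcal L_ig-\mathcal D_ig\in\mathcal O_i$, where $(\mathcal D_ig)_k=p_k/\lambda_k$ and $p$ is the unique solution of*

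$$p_k'+\frac{2\sigma_k-\kappa}{\lambda_k}p_k+g_k=0,\qquad p_l(1)=\sum_kW_{kl}\beta_k,\qquad \beta_k=p_k(0)-d_kp_k(1).\tag{13}$$

*The map $\mathcal D_i$ is an integral operator with nonnegative kernel.*

*Proof.* Let $\tilde p_k$ solve the differential equation with $\tilde p_k(1)=0$. Every solution of that equation has $\beta_k=\tilde p_k(0)$. This gives existence, uniqueness and positivity.

Along (4) in mode $i$,

$$\frac d{dt}\Big[e^{-\kappa t}\int\frac{\tilde p_k}{\lambda_k}w_k^2\,d\xi\Big]=e^{-\kappa t}\Big(\beta_ka_k^2-\int g_kw_k^2\,d\xi\Big).$$

Integrating in time and summing over $k$, we obtain

$$\langle(\mathcal L_ig)\mathbf w,\mathbf w\rangle=\sum_k\int\frac{\tilde p_k}{\lambda_k}w_k^2\,d\xi+\sum_k\beta_k\int_0^\infty e^{-\kappa t}a_k^2\,dt.$$

Insert (10) and expand the square. The double series converges in operator norm by Lemma 3. By rational independence, a product of terms with indices $(\mathbf n,l)\ne(\mathbf n',l')$ is an interference form.

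By Parseval's identity, $\sum_{\mathbf n}(C_{\mathbf n})_{kl}^2d^{\mathbf n}=W_{kl}$. The squares therefore contribute

$$\sum_{k,l}\beta_kW_{kl}\int e^{-\kappa s}f_l^2\,ds=\sum_{k,l}\beta_kW_{kl}\int_0^1\exp\Big(\int_\xi^1\frac{2\sigma_l-\kappa}{\lambda_l}\Big)\frac{w_l^2}{\lambda_l}\,d\xi.$$

This adds to $\tilde p_l$ the homogeneous solution with terminal value $\sum_kW_{kl}\beta_k$, as claimed. ∎

### C. The effect of a jump

**Lemma 5.** *Let $\tau_{ij}>0$ and $\rho_i(\omega)<1$, and let Assumption 1(b) hold. Then $\mathcal L_iO$ is compact for every $O\in\mathcal O_j$.*

*Proof.* It suffices to treat one form (11) of mode $j$, and by Lemma 3 we may truncate the time integral. Write $\psi_k=\psi^{ij}_k$. The exit profile of $S_i(t)\mathbf w$ computed in mode $j$ is a bounded multiple of $b_k(t+\psi_k(s))$. We must therefore consider

$$\int\!\!\int_0^T\tilde\phi(t,s)\,b_k(t+\psi_k(s+\eta))\,b_l(t+\psi_l(s))\,dt\,ds$$

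with $\tilde\phi$ bounded. For each $s$, the inner integral is at most $C\|\mathbf w\|^2$ in absolute value. Removing a set of values of $s$ of measure $\varepsilon$ thus changes the operator by $O(\varepsilon)$ in norm.

The map $(t,s)\mapsto(t+\psi_k(s+\eta),\,t+\psi_l(s))$ has Jacobian $\psi_l'(s)-\psi_k'(s+\eta)$. This function is continuous and nonzero almost everywhere. We may therefore keep only finitely many compact intervals on which it does not vanish.

On each such interval the map is injective. Changing variables gives $\iint\Gamma(t_1,t_2)b_k(t_1)b_l(t_2)\,dt_1dt_2$, with $\Gamma$ bounded and compactly supported. This is a Hilbert–Schmidt form in $b$, and $\mathbf w\mapsto b$ is bounded. Hence $\mathcal L_iO$ is a norm limit of compact operators. ∎

### D. Proof of Theorem 1

In Steps 1–3 we work with (4). By Lemma 3, we may assume that $\rho_i(\omega)<1$ for all $i$. Let $N_t$ count the jumps up to time $t$, and define

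$$Y_t=e^{-\omega t}\mathcal E_tI,\qquad X^{(p)}_i=\int_0^\infty e^{-\omega t}\,\mathbb E_i[1_{N_t=p}S(t)^*S(t)]\,dt.$$

Conditioning on the first jump gives

$$X^{(0)}_i=\mathcal L_iI,\qquad X^{(p+1)}_i=\mathcal L_i\sum_j\tau_{ij}X^{(p)}_j.\tag{14}$$

These operators remain bounded for a slightly smaller $\omega$. The tail of each defining integral therefore tends to zero in norm.

*Step 1. We have $\omega_e<\omega$ if and only if*

$$\sup_P\Big\|\sum_{p\le P}X^{(p)}\Big\|_e<\infty.\tag{15}$$

Note that $Y_{t+s}\le CY_t$ for $0\le s\le1$. If $\omega_e<\omega$, then $\|\int_0^TY_t\,dt\|_e\le C\sum_{q\ge0}\|Y_q\|_e<\infty$. For fixed $P$, the sum in (15) is at most $\int_0^TY_t\,dt$ plus a tail that vanishes as $T\to\infty$. This proves (15).

Conversely, assume (15). By Lemma 1,

$$\int_0^TY_t\,dt\le\sum_{p\le P}X^{(p)}+C_T\max_i\mathbb P_i(N_T>P)\,I.$$

Letting $P\to\infty$, we see that $\|\int_0^TY_t\,dt\|_e$ is bounded in $T$. Hence $\|\sum_{q=0}^TY_q\|_e\le C_1$ for all integers $T$, and in particular $\|Y_q\|_e\le C_1$.

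For each $q\le T$, it follows that $Y_T=e^{-\omega q}\mathcal E_qY_{T-q}$ is at most $C_1Y_q$ plus a compact operator. Summing over $q$ gives $(T+1)\|Y_T\|_e\le C_1^2$. Thus $\|Y_T\|_e<1$ for large $T$, and $\omega_e<\omega$.

*Step 2. Removal of the interference terms.* Define nonnegative weights by

$$\mu^{(0)}_i=\mathcal D_i1,\qquad \mu^{(p+1)}_i=\mathcal D_i\sum_j\tau_{ij}\mu^{(p)}_j.$$

By (14), Lemmas 4 and 5, and induction, we have modulo compact operators

$$X^{(p)}_i\in\mu^{(p)}_i+\mathcal O_i,\qquad X^{(p+1)}_i=\mathcal L_i\sum_j\tau_{ij}\mu^{(p)}_j.$$

Together with (12), this gives

$$\Big\|\sum_{p\le P}\mu^{(p)}\Big\|_\infty\le\Big\|\sum_{p\le P}X^{(p)}\Big\|_e\le C\Big(1+\Big\|\sum_{p<P}\mu^{(p)}\Big\|_\infty\Big).$$

By monotone convergence, (15) holds if and only if the equation

$$\mu_i=\mathcal D_i\Big(1+\sum_j\tau_{ij}\mu_j\Big)\tag{16}$$

has a bounded nonnegative solution.

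*Step 3. Reduction to a matrix.* Put $p_k=(\lambda^i_k\mu_{i,k})_i\in\mathbb R^r$. By (13), equation (16) is equivalent to

$$p_k'+(\Pi+2\sigma_k-\omega)\lambda_k^{-1}p_k+\mathbf 1=0,\qquad p^j_l(1)=\sum_k(W_j)_{kl}\beta^j_k,\tag{17}$$

where $\beta^i_k=p^i_k(0)-d^i_kp^i_k(1)$. By (7), $p_k(0)=\Psi_k(1)p_k(1)+\chi_k$, where $\chi_k=\int_0^1\Psi_k\mathbf 1\,d\xi$ has positive entries. Therefore

$$\beta=\mathcal M(\omega)\beta+\chi.\tag{18}$$

If $p\ge0$, then $\beta_k=J_kp_k(1)+\chi_k>0$. By (18), $\mathcal M\beta<\beta$ entrywise, so $\rho(\mathcal M)<1$.

Conversely, if $\rho(\mathcal M)<1$, then (18) has a positive solution. Solving (17) backward from $\xi=1$ gives $p\ge0$, because the off-diagonal entries of $\Pi$ are nonnegative. This proves the equivalence in the theorem.

Replacing $R_i$ by $\vartheta R_i$ multiplies each entry of $C_{\mathbf n}$ by a power of $\vartheta$. By the polydisc description, it does not increase $\rho_i$. So it preserves $\mathrm H(\omega)$, and $\hat\omega_e=\omega_e$.

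*Step 4. The covariance eigenvalue.* Return to (1)–(3), and suppose that $\omega_0>\omega_e$. For $\omega>\omega_0$, let $\mathcal R_\omega X=\int_0^\infty e^{-\omega t}\mathcal E_tX\,dt$. Then $\|\mathcal R_\omega I\|\to\infty$ as $\omega\downarrow\omega_0$. Otherwise the last part of Step 1, with the operator norm, would give $\|\mathcal E_TI\|<e^{\omega_0T}$ for some $T$.

For each $\omega$, choose $i$ and a unit vector $z$ with $\langle(\mathcal R_\omega I)_iz,z\rangle\ge\frac12\|\mathcal R_\omega I\|$, and set

$$\varphi_\omega(X)=\frac{\langle(\mathcal R_\omega X)_iz,z\rangle}{\langle(\mathcal R_\omega I)_iz,z\rangle}.$$

These functionals are positive, have norm one, and satisfy $\varphi_\omega(\mathcal E_tX)=e^{\omega t}\varphi_\omega(X)+o(1)$. A weak-* cluster point $\varphi$ satisfies $\varphi(I)=1$ and $\varphi\circ\mathcal E_t=e^{\omega_0t}\varphi$.

If $\varphi$ vanished on compact operators, we would have $e^{\omega_0t}\le\|\mathcal E_tI\|_e$ for all $t$, a contradiction. On compact operators, therefore, $\varphi(X)=\sum_j\mathrm{tr}(\Theta_jX_j)$, with nonnegative trace-class operators $\Theta_j$ that are not all zero. Realize the $\Theta_j$ as initial covariances, using conditionally Gaussian data. The identity for $\varphi$ says that the covariances at time $t$ are $e^{\omega_0t}\Theta_j$. ∎

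### E. Proof of Theorem 2

The matrix $\bar{\mathcal M}$ is irreducible, and its spectral radius decreases strictly from $\infty$ to $0$. Let $v>0$ satisfy $\bar{\mathcal M}(\bar\omega)v=v$. Fix $\omega\ne\bar\omega$, and solve

$$p_k'+(\nu\Pi+2\sigma_k-\omega)\lambda_k^{-1}p_k=0,\qquad p^i_l(1)=\sum_k(G_i)_{kl}^2\frac{\lambda^i_k}{\bar\lambda_k}e_k(\bar\omega)v_k>0.$$

Then $\pi\cdot p_l(1)=v_l$. The function $\lambda_k^{-1}p_k$ has a Feynman–Kac representation for the generator $\nu\lambda_k^{-1}\Pi$, whose invariant law is $(\pi_i\lambda^i_k/\bar\lambda_k)_i$. Hence $p$ has positive upper and lower bounds independent of $\nu$. By the ergodic theorem, $p^i_k(0)\to\lambda^i_ke_k(\omega)v_k/\bar\lambda_k$.

For $V=\sum_k\int(p^\alpha_k/\lambda^\alpha_k)w_k^2\,d\xi$, Dynkin's formula along (4) gives

$$e^{-\omega T}\mathbb EV(T)-V(0)=\mathbb E\int_0^Te^{-\omega t}\Big[\sum_kp^\alpha_k(0)(G_\alpha b)_k^2-\sum_lp^\alpha_l(1)b_l^2\Big]dt.\tag{19}$$

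There is $\delta>0$ such that, for large $\nu$, all coefficients of the squares $b_l^2$ are at most $-\delta$ if $\omega>\bar\omega$, and at least $\delta$ if $\omega<\bar\omega$. The remaining terms are products $b_kb_l$ of distinct co-propagating components, with bounded coefficients.

Let $h=1/(2\max\lambda^i_k)$. For $t\le2h$, the trace $b_k(t)$ is a bounded multiple of $w_k(1-L_k,0)$, where $L_k=\int_0^t\lambda_k^{\alpha(s)}ds$. Consider the contribution of $b_kb_l$ on $[h,2h]$ as a quadratic form in $\mathbf w_0$.

- Paths on which $\lambda^\alpha_k/\lambda^\alpha_l$ is constant on $[0,h]$ have probability at most $\eta_\nu$, where $\eta_\nu\to0$. They contribute a form of norm at most $C\eta_\nu$.
- The other paths contribute a compact form. To see this, fix the sequence of modes visited up to time $t$. The measure $\mathbb P\otimes dt$ has bounded density in the sojourn times, and $(L_k,L_l)$ is a linear map of rank two of these times. The resulting form has a bounded kernel. Sequences with more than $P$ jumps contribute at most $C\,\mathbb P(N_{2h}>P)$ in norm, which tends to zero as $P\to\infty$.

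Apply this at each time $ph$, using the Markov property. Transport along characteristics also gives

$$\sum_{ph\le T}e^{-\omega ph}\|\mathbf w(ph)\|^2\le C\|\mathbf w_0\|^2+C\int_0^Te^{-\omega t}|b|^2dt.$$

Now fix $T\in h\mathbb N$ and take a weakly null sequence of unit data. The products contribute to (19), on $[h,T]$, at most

$$C\eta_\nu\Big(1+\mathbb E\int_0^Te^{-\omega t}|b|^2dt\Big)+o(1)$$

in absolute value, with $C$ independent of $T$ and $\nu$. For large $\nu$, the integral is absorbed by the squares. On $[0,h]$, the products contribute at most $C$, and they vanish if the datum has only one nonzero component.

If $\omega>\bar\omega$, we obtain $e^{-\omega T}\mathbb EV(T)\le C+o(1)$, so $\omega_e\le\omega$. Replacing $R_i$ by $\vartheta R_i$ only lowers the coefficients of the squares, so the same weights give $\hat\omega_e\le\omega$.

If $\omega<\bar\omega$, one-component data give $e^{-\omega T}\mathbb EV(T)\ge V(0)-C\eta_\nu-o(1)$. Hence $\omega_e\ge\omega$ for large $\nu$. ∎

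### F. Proof of Theorem 3

*Part (i).* Write $\mathbf w(T)=\Phi(T)\mathbf w_0+\Gamma U$, where $\Phi$ is the open-loop operator. For each path, $\Gamma:H^1(0,T)\to L^2$ is compact, with uniformly bounded norm.

Choose a mode and weakly null unit data with $\mathbb E\|\Phi(T)\mathbf w^q_0\|^2\to\|\mathcal E_TI\|_e$. By dominated convergence, $\mathbb E\|\Gamma^*\Phi(T)\mathbf w^q_0\|^2\to0$. The cross term in $\mathbb E\|\mathbf w^q(T)\|^2$ therefore tends to zero. Thus $Ce^{\omega T}\ge\|\mathcal E_TI\|_e\ge e^{\omega_eT}$ for all $T$, which proves (i).

*Part (ii), Step 1. Exact cancellation.* Consider the loop $\mathbf w^-(1,t)=\int_0^1K\mathbf w\,dx$. Choose $T$ larger than the nominal settling time and larger than twice every nominal travel time. By Lemma 1, we can choose $K\in C^1$ so close to $K_0$ that the nominal solution operator has norm less than $e^{-\gamma T/2}$ at time $T$. We claim that this bound persists under (9), for all paths, if $\epsilon^\star$ is small.

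Otherwise there are parameters converging to the nominal ones, paths, and unit data $\mathbf w^q_0\rightharpoonup\mathbf w_0$ that violate it. The solutions starting from $\mathbf w_0$ converge strongly to the nominal solution. This follows from Lemma 1 for data in the domain of the nominal generator, and then by density.

The solutions starting from $\mathbf w^q_0-\mathbf w_0$ converge weakly to zero, since any weak limit solves the nominal problem with zero data. The convergence holds at each time, because their time derivatives are bounded in $L^\infty(0,T;H^{-1})$. The proof of Lemma 2 now applies on the whole rectangle with the nominal speeds, since the errors in the speeds produce terms that tend to zero in $H^{-1}$.

The principal system of this loop has no reflection at $x=1$, so its solutions vanish at time $T$. The weakly null part therefore tends strongly to zero at time $T$. This is a contradiction. Hence the loop has $\omega_0\le-\gamma<\omega$.

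*Step 2. Adding one filter at a time.* Let loop $p$ be defined by

$$\mathbf w^-(1,t)=\int_0^1K\mathbf w\,dx+\frac1M\sum_{p'\le p}(y-u_{p'}),\qquad y=R_\alpha\mathbf w^+(1,t).$$

Loop $0$ is that of Step 1, and loop $M$ is (5). The principal system of loop $p$ has reflection $\vartheta R_i$ with $\vartheta=p/M$. Denote its solution operator by $S^\vartheta$.

Since $\omega>\hat\omega_e$, there is an integer $T_0$ such that

$$\|\mathbb E_i[S^\vartheta(T_0)^*S^\vartheta(T_0)]\|_e\le\tfrac1{16}e^{\omega T_0}\quad\text{for all }i\text{ and }\vartheta\in[0,1].\tag{20}$$

Indeed, such an integer exists locally in $\vartheta$ by norm continuity, and we take a common multiple over a finite cover.

Suppose that loop $p$, with state $z$, has $\omega_0<\omega$. Loop $p+1$ adds the boundary input $v=(y-u)/M$, where $\varepsilon\dot u=y-u$. With $\zeta=\sqrt{\varepsilon/M}\,u$, we have

$$\frac d{dt}|\zeta|^2+M|v|^2\le\frac{|y|^2}M,\qquad v=\sqrt{\varepsilon/M}\,\dot\zeta.\tag{21}$$

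Add a large multiple of $|\zeta|^2$ to the energy in (8), and then increase $L$. This shows that Lemma 1 holds for $\mathbf z=(z,\zeta)$, uniformly in $\varepsilon$.

Take any $\varepsilon_q\to0$ and any unit data $(z^q_0,\zeta^q_0)$ with $z^q_0\rightharpoonup z_0$. Split these data into $(z_0,0)$ and $(z^q_0-z_0,\zeta^q_0)$.

For a fixed $y\in L^2$, the filter started at zero gives $v\to0$ in $L^2$ and $\zeta(t)\to0$. Hence the solution from $(z_0,0)$ converges to that of loop $p$, pathwise and in mean square.

Let $\mathbf z^q$ be the solution from the second datum. By (21), $v^q$ is bounded in $L^2$ and tends to zero in distributions. So $v^q$ and $z^q(t)$ are weakly null on every path. On $[0,T_0]$, (21) and linearity give

$$\|v^q\|\le M^{-1/2}|\zeta^q_0|+M^{-1}\|y^q\|,\qquad |\zeta^q(T_0)|\le e^{-T_0/\varepsilon_q}|\zeta^q_0|+M^{-1/2}\|y^q\|.$$

Lemma 2, together with Lemma 1 for the principal system, gives

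$$\|y^q\|\le C_0(\|\mathbf w^q(0)\|+\|v^q\|)+o(1),$$

$$\|z^q(T_0)\|\le\|S^\vartheta(T_0)\mathbf w^q(0)\|+C_0\|v^q\|+o(1).$$

The constant $C_0$ is independent of $M$ and of the filters already installed. For $M\ge2C_0$ we deduce

$$\|\mathbf z^q(T_0)\|\le\|S^\vartheta(T_0)\mathbf w^q(0)\|+C_2M^{-1/2}\|\mathbf z^q(0)\|+o(1),\tag{22}$$

where $C_2$ depends only on $C_0$. We fix $M$ at the outset so that also $C_2M^{-1/2}\le\frac14e^{\omega T_0/2}$.

Estimate (22) holds on each successive interval of length $T_0$. Take mean-square norms, and use (20), the Markov property and dominated convergence. For every integer $P$ this gives

$$\limsup_q\big(\mathbb E\|\mathbf z^q(PT_0)\|^2\big)^{1/2}\le2^{-P}e^{\omega PT_0/2}.$$

Choose $P\ge2$ such that loop $p$ satisfies $\|\mathcal E_{PT_0}I\|^{1/2}\le\frac12e^{\omega PT_0/2}$. Since the sequences were arbitrary, loop $p+1$ satisfies

$$\limsup_{\varepsilon\to0}\|\mathcal E_{PT_0}I\|^{1/2}\le\tfrac34e^{\omega PT_0/2}.$$

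It therefore has $\omega_0<\omega$ for small $\varepsilon$. After $M$ steps we obtain (ii). The final assertions follow from Theorems 1 and 2. ∎

## V. Numerical Example

Take $m=1$, as in [12]. Let $\Sigma_0$ have zero diagonal and arbitrary off-diagonal entries, let $c_i=c$ for all $i$, and put $g_k=(R_0)_k(Q_0)_k$. The matrices in the test depend continuously on the parameters. For small jumps, strict inequalities can therefore be checked with all modes set equal to the nominal one.

At $\omega=0$, the number $d_k=e^{-ch_k}$ is the probability that wave $k$ crosses the domain without a jump. Define

$$\phi(\theta)=\sum_{k\le n}g_k\sqrt{d_Nd_k}\,e^{\mathrm i\theta_k},\qquad \ell=\sum_{k\le n}|g_k|\sqrt{d_Nd_k},\qquad s=d_N\sum_{k\le n}g_k^2d_k.$$

Then $\rho_i(0)^2=\ell$. For $\ell<1$, let $\mathcal I$ be the mean of $|1-\phi|^{-2}$ over the phases. For $k,l\le n$, formula (6) gives

$$W_{kl}=d_N\mathcal I(Q_0)_k^2(R_0)_l^2,\quad W_{kN}=\mathcal I(Q_0)_k^2,\quad W_{Nl}=\mathcal I(R_0)_l^2,\quad W_{NN}=\frac{\mathcal I-1}{d_N}.$$

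The rows of $J_k$ sum to $1-d_k$. With $A=\sum_kg_k^2(1-d_k)$, it follows that $\mathcal M(0)$ has the same spectral radius as

$$\mathsf M=\begin{pmatrix}A\mathcal Id_N&A\mathcal I\\(1-d_N)\mathcal I&(1-d_N)(\mathcal I-1)/d_N\end{pmatrix}.$$

Since $\det\mathsf M\le0$, this radius is less than one exactly when $\det(I-\mathsf M)>0$. The test becomes

$$\ell<1\quad\text{and}\quad\sum_kg_k^2+\Delta<1,\qquad \Delta=\frac{1-s-\mathcal I^{-1}}{d_N}.\tag{23}$$

The term $\Delta$ measures the interference that survives the jumps. The powers of $\phi$ are orthogonal, so $\mathcal I$ is the sum over $p\ge0$ of the means of $|\phi|^{2p}$. Hence $(1-s)^{-1}\le\mathcal I\le1+s/(1-\ell^2)$, which gives

$$0\le\Delta\le\frac{\delta}{1-\delta}\sum_kg_k^2d_k,\qquad \delta=\ell^2-s=d_N\sum_{k\ne l}|g_kg_l|\sqrt{d_kd_l}.$$

Thus (23) follows from $\sum|g_k|<1$, and it implies $\sum g_k^2<1$. The threshold tends to the first of these as $c\to0$, and to the second as $c\to\infty$.

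Now take $n=3$ and $|g_1|=|g_2|=|g_3|=\frac12$. Suppose that $ch_k\ge\ln2$ for all $k$, so that each crossing meets a jump with probability at least $\frac12$. Then $\ell\le\frac34$, $\delta\le\frac38$, and

$$\sum_kg_k^2+\Delta\le\frac34+\frac35\cdot\frac38=\frac{39}{40}<1.$$

For all sufficiently small jumps satisfying Assumption 1, a law of the form (5) is therefore mean-square exponentially stabilizing.

In each frozen mode, however, the absolute loop gains sum to approximately $\frac32$. Lemma 3 with $c_i=0$ and the proof of Theorem 3(i) show that no finite-bandwidth strategy stabilizes any frozen mode.

## VI. Conclusions

For generic space-dependent speeds, the essential mean-square growth rate of a Markov-jumping hyperbolic system is given by an explicit matrix test, whatever the size and frequency of the jumps. Under the closeness condition (9), the same test decides stabilizability with finite bandwidth, and filtered backstepping reaches the threshold.

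Two questions remain open here. For speeds that are constant in space, waves within one component can stay coherent across a jump, and we have determined the rate only in the fast-switching limit. For large jumps, the test remains necessary for finite-bandwidth stabilization, but we have not characterized when feedback can remove the unstable covariance eigenvalues.
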